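# MF-OMF: Occupation-Measure Feedback and the Optimal Mean-Field Gap for Large Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published polynomial-time guarantees for $N$-player Markov games with Lasry–Lions monotone rewards stop at a mean-field gap of order $N^{-1/2}$. We determine when this gap can be reduced if agents observe one another's states, as in a standard Markov game. For smooth, strongly monotone rewards we give `MF-OMF` (Mean-Field Occupation-Measure Feedback), which computes an $O(\log N/N)$-Nash equilibrium. Its constants are polynomial in the problem size, and it needs no non-degeneracy or reachability assumption. When the model is unknown, an online version has Nash regret $O(M\log N/N)$ over $M$ episodes, plus a polynomial term independent of $M$. We then show that both the rate and the hypotheses are sharp. Accuracy $N^{-1-\epsilon}$ is PSPACE-hard under these hypotheses, and if either smoothness or strong monotonicity is dropped, accuracy $N^{-1/2-\epsilon}$ is already PSPACE-hard. The hard games have two actions, independent transitions and no common noise.

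**Key words.** mean-field games, symmetric $N$-player games, feedback Nash equilibrium, occupation measure, multi-agent reinforcement learning, computational complexity

## 1 Introduction

Mean-field games (MFGs) [2, 3] replace a large population by its deterministic average flow. The real population fluctuates around that flow at scale $N^{-1/2}$, so a mean-field solution is only an approximate equilibrium of the $N$-player game. This paper asks whether that error comes from the method or from the problem.

**MARL and mean-field RL.** Hu and Zhang [1] showed that monotone games with population-independent transitions form a tractable class for multi-agent reinforcement learning (MARL). They write the MFG as a monotone inclusion over occupation measures and solve it by forward-backward splitting. Their online algorithm `MF-OML` has Nash regret $\tilde O(M^{3/4}+N^{-1/2}M)$ under strong monotonicity. Later work treats independent learners [4], approximately symmetric games [5] and unregularized iterations [6]. These works all solve the limiting game, and their finite-player guarantees keep a gap of at least $N^{-1/2}$.

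The policies and deviations in [1] are *local*: they depend only on the agent's own state. In the usual definition of a Markov game, agents see the whole state profile. We call such policies *feedback* policies. An agent who watches the crowd can exploit its fluctuations, so a better equilibrium has to account for them.

**Our work and contributions.** We keep the model of [1] and find the best accuracy of feedback equilibria attainable in polynomial time, assuming $\mathsf{BPP}\ne\mathsf{PSPACE}$.

| Rewards | Lipschitz | Smooth |
|---|---|---|
| Monotone | $N^{-1/2}$ | $N^{-1/2}$ |
| Strongly monotone | $N^{-1/2}$ | $N^{-1}$ |

- **Computation (Theorem 2).** `MF-OMF` attains $O(\log N/N)$ for smooth, strongly monotone rewards.
- **Online learning (Theorem 7).** The same gap is reached with unknown transitions and rewards. Unlike the bound of [1], ours does not depend on the smallest visitation probability.
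- **Optimality (Theorem 9).** Improving any exponent in the table is PSPACE-hard, even when the model is given.

The $N^{-1/2}$ upper bounds follow easily from [1] (Proposition 1). In particular, the regret bound of `MF-OML` also holds against feedback deviations, and for that notion the exponent in its $N^{-1/2}M$ term is optimal. Our lower bounds do not address the notion in which deviations must be local. We have not optimized the polynomial factors.

**Technical challenges and novelties.** Best responses in this model are discontinuous, and the equilibrium flow typically lies on the boundary of the occupation polytope. Linearizing there can prescribe negative probabilities. We move to the central path of a logarithmic barrier with weight about $\log N/N$. Strong monotonicity then keeps the linear response to fluctuations inside the polytope. A deviator can still provoke a large response by entering a nearly empty state. We show that the barrier's dual slack at such a state exceeds anything the deviator can gain.

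For the lower bounds, the signs of the population's own fluctuations serve as the coins of an interactive proof. The strongly monotone Lipschitz case has two further obstacles. Congestion removes the reward for following the proof, and agents can punish a deviator. We therefore encode the prover in the fluctuations as well, and use noisy transitions to make punishment ineffective.

**Other related works.** Smooth solutions of the master equation approximate $N$-player values to order $1/N$ in continuous time [7, 8, 9]. That approach needs a regular Hamiltonian and the solution of an equation on the space of distributions. First-order expansions in aggregate noise appear in [10], and superposition of impulse responses in [11]; our feedback uses the same idea. For restless bandits, a control problem, Yan, Wang and Ying [12] obtain an $\tilde O(1/N)$ gap without non-degeneracy. They solve a multistage stochastic program, and their constants depend on the instance.

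Yardim, Goldman and He [13] prove PPAD-hardness for MFGs without monotonicity. In our hard instances the MFG itself is solvable in polynomial time. We use Shen's version [15] of Shamir's protocol [14], with a small-memory verifier in the spirit of [16]. Stochastic satisfiability with bounded error gives related inapproximability results for partially observed control [17]. Our bound on punishments follows an idea from [18, 19], and our exploration phase adapts the known-state method of [20].

**Outline.** Section 2 sets up the games. Section 3 presents `MF-OMF`, Section 4 its online version, and Section 5 the lower bounds. Section 6 contains the remaining proofs.

## 2 $N$-player games with feedback policies

**Problem setup.** There are $N\ge2$ agents, state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, times $t=0,\dots,T-1$, and a fixed initial profile $\mathbf s_0$. Let $\mu_t$ and $L^N_t$ be the empirical distributions of states and of state-action pairs. Agent $i$ receives a random reward with conditional mean $R_t(s^i_t,a^i_t,L_t^N)$. It then moves according to $P_t(\cdot|s^i_t,a^i_t)$, independently of the others. We write $c_t(L)=-R_t(\cdot,\cdot,L)\in\mathbb R^{SA}$ for the cost vector.

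Let $\mathcal F_t=\sigma(\mathbf s_0,\dots,\mathbf s_t)$. A *feedback policy* chooses an $\mathcal F_t$-measurable action distribution at each time. Actions are drawn independently given $\mathcal F_t$. Let $V^i(\boldsymbol\pi)$ be the expected total reward of agent $i$.

**Definition 2.1.** For a profile $\boldsymbol\pi$ of feedback policies,
$$
\mathtt{NashConv}(\boldsymbol\pi)=\frac1N\sum_{i=1}^N\Big(\max_{\tilde\pi^i}V^i(\tilde\pi^i,\boldsymbol\pi^{-i})-V^i(\boldsymbol\pi)\Big),
$$
where the maximum is over feedback policies. For profiles played in successive episodes, $\mathtt{NashRegret}(M)=\sum_{m<M}\mathtt{NashConv}(\boldsymbol\pi^m)$.

Restricting the maximum to local policies gives the quantity $\mathtt{NashConv}^{\rm loc}$ studied in [1].

**Mean-field games.** For a local policy $\pi$, let $L^\pi_t$ be the mean of $L^N_t$ when everyone uses $\pi$. The exploitability $\mathtt{Expl}(\pi)$ is the suboptimality of $\pi$ in the Markov decision process (MDP) with initial law $\mu_0$ and costs $c_t(L^\pi_t)$.

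**Assumptions and approximation guarantees.** The following are required for all $t$ and all $L,L'\in\Delta(\mathcal S\times\mathcal A)$. The first two are those of [1]. Unmarked norms are Euclidean.

**Assumption 1.** Rewards are bounded by $R_{\max}$ in absolute value, and $\|c_t(L)-c_t(L')\|_\infty\le C_R\|L-L'\|_1$.

**Assumption 2.** $\langle c_t(L)-c_t(L'),L-L'\rangle\ge\lambda\|L-L'\|^2$ for some $\lambda\ge0$. The game is *strongly monotone* if $\lambda>0$.

**Assumption 3 (smoothness).** There are linear maps $J_t(L)$ with
$$\|c_t(L')-c_t(L)-J_t(L)(L'-L)\|_\infty\le C_D\|L'-L\|_1^2 .$$
We normalize them by $J_t(L)\mathbf 1=0$.

The *size* of a game is $\mathsf p=2+SAT+R_{\max}+C_R$. We add $1/\lambda$ to it when strong monotonicity is assumed, and $C_D$ when smoothness is assumed.

**Proposition 1.** *Suppose Assumption 1 holds, and let $\Delta_N=2C_RT(\sqrt{SA/N}+2/N)$. Every local profile satisfies $\mathtt{NashConv}\le\mathtt{NashConv}^{\rm loc}+\Delta_N$. If all agents use the local policy $\pi$, then $\mathtt{NashConv}\le\mathtt{Expl}(\pi)+\Delta_N$.*

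The proof is in Section 6.1. Under Assumptions 1 and 2, [1, §3.3] computes a policy with $\mathtt{Expl}\le\epsilon$ in $\mathrm{poly}(\mathsf p,1/\epsilon)$ iterations. This gives the three $N^{-1/2}$ upper bounds in the table.

## 3 Solving Nash equilibria via occupation-measure feedback

In this section and the next, Assumptions 1–3 hold with $\lambda>0$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given $P$, $\mu_0$ and access to $c_t$ and $J_t$, one can compute in $(\mathsf p\log N)^C$ arithmetic operations a feedback policy which, when used by all agents, satisfies*
$$\mathtt{NashConv}\le \mathsf p^C\,\frac{\log N}{N}.$$

**Conventions.** Put $\iota=\log(2STN^2)$ and let $\tau\in[\iota/N,\,1/(ST)]$. We write $X\lesssim Y$ for $X\le\mathsf p^{C}Y$, with an absolute constant $C$ that is uniform over this range of $\tau$. We will take
$$\tau=\mathsf p^{C_0}\iota/N$$
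with $C_0$ a large absolute constant. If this exceeds $1/(ST)$, the bounds in Theorems 2 and 7 follow from $\mathtt{NashConv}\le2TR_{\max}$.

### 3.1 Local models on the central path

**Compact notation.** Let $(Zx)(s)=\sum_ax(s,a)$ and $(W_tx)(s')=\sum_{s,a}P_t(s'|s,a)x(s,a)$. Let $(\mu\pi_t)(s,a)=\mu(s)\pi_t(a|s)$. As in [1], $\mathtt{Normalize}(x)$ is the policy $x_t(s,a)/(Zx_t)(s)$. Products, quotients and inequalities of vectors are coordinatewise.

We add a fictitious mass $\tau$ to every state at every time:
$$
\mathcal K=\{x\ge0:\ Zx_0=\mu_0+\tau\mathbf 1,\ Zx_{t+1}=W_tx_t+\tau\mathbf 1\},\qquad
\mathcal K_0=\{X:\ ZX_0=0,\ ZX_{t+1}=W_tX_t\}.
$$
The total mass of $x_t$ is the same for all $x\in\mathcal K$ and lies in $[1,1+ST\tau]$. Let $x_t^\circ$ be $x_t$ rescaled to mass one. If $\pi=\mathtt{Normalize}(x)$, induction gives $L^\pi\le x$. Hence
$$
\|x_t-L_t^\pi\|_1=\|x_t-x_t^\circ\|_1\le ST\tau. \tag{1}
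$$

Let $\mathcal J$ be the convex set of matrices $J$ with $J\mathbf 1=0$, $\|J\|_{\rm op}\le\mathsf p^2$, and $\langle Jw,w\rangle\ge\|w\|^2/\mathsf p$ for all $w\perp\mathbf 1$. By Assumptions 1–3, $J_t(L)\in\mathcal J$ whenever $L>0$.

**Definition 3.1.** A *local model* consists of a positive $\bar x\in\mathcal K$, vectors $\bar v_t\in\mathbb R^S$ with $\bar v_T=0$, and matrices $\hat J_t\in\mathcal J$. Write
$$
\bar\pi=\mathtt{Normalize}(\bar x),\qquad m_t=Z\bar x_t\in[\tau,2]^S,\qquad \|X\|_{\bar x}^2=\|X\|^2+\tau\|X/\bar x\|^2,
$$
$$
\bar c_t=\tau/\bar x_t+Z^\top\bar v_t-W_t^\top\bar v_{t+1},\qquad D_t=\hat J_t-J_t(\bar x_t^\circ).
$$
The model is *accurate* if, for all $t$:

- **(M1)** $\|\bar c_t-c_t(\bar x^\circ_t)\|\lesssim\tau$;
- **(M2)** $\|D_tX_t\|\lesssim\sqrt\tau\,\|X\|_{\bar x}$ for all $X\in\mathcal K_0$;
- **(M3)** $\mathbb E\|D_t(L^N_t-L_t^{\bar\pi})\|^2\lesssim\tau^2$ when all agents use $\bar\pi$.

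If the game is known, we take $\hat J_t=J_t(\bar x^\circ_t)$, and only (M1) needs attention. We obtain it from the splitting iteration of [1], with a barrier added to the backward step.

**Lemma 3.** *Suppose that for $x\in\mathcal K$ we can evaluate $g(x)$ with $\|g_t(x)-c_t(x_t^\circ)\|\lesssim\tau$. Let $\alpha=1/(2\mathsf p^5)$. Then $\mathsf p^{O(1)}\log N$ steps of*
$$
x^{k+1}=\arg\min_{x\in\mathcal K}\ \langle g(x^k),x\rangle+\frac1{2\alpha}\|x-x^k\|^2-\tau\sum_{t,s,a}\log x_t(s,a) \tag{2}
$$
*produce $(\bar x,\bar v)$ satisfying (M1).*

The proof is in Section 6.2.

### 3.2 Linear response and the `MF-OMF` policy

Let $\mathcal H_t=\hat J_t+\mathrm{diag}(\tau/\bar x_t^2)$. Suppose a zero-sum shock $\xi\in\mathbb R^S$ hits the state distribution at time $k\ge1$. The *response* $(X,U)=(X^k[\xi],U^k[\xi])$ solves, for $t\ge k$,
$$
ZX_k=\xi,\qquad ZX_{t+1}=W_tX_t,\qquad \mathcal H_tX_t=Z^\top U_t-W_t^\top U_{t+1},\qquad U_T=0. \tag{3}
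$$
The *passive response* $u=u^k[\xi]$, defined for every $\xi$, is given by $u_k=\xi\bar\pi_k$ and $u_{t+1}=(W_tu_t)\bar\pi_{t+1}$. Both $X$ and $u$ are zero before time $k$. Put $|\xi|_k=\sum_s|\xi(s)|/\sqrt{m_k(s)}$.

**Lemma 4.** *System (3) has a unique solution, linear in $\xi$, and*
$$
\|X^k[\xi]\|_{\bar x}+\|u^k[\xi]\|_{\bar x}\lesssim|\xi|_k,\qquad |U^k_k[\xi](s)|\lesssim\frac{|\xi|_k}{\sqrt{m_k(s)}}.
$$

*Proof.* Induction gives $0\le m_k(s)u^k[e_s]\le\bar x$. Therefore
$$\|u^k[e_s]\|_{\bar x}^2\le T+SAT\,\tau/m_k(s)^2\lesssim1/m_k(s),$$
which proves the bound on $u$.

Let $(X,U)$ solve (3). Pairing the third equation with $u^k[e_s]$ and with $X$, and summing over $t$, gives
$$
U_k(s)=\langle\mathcal HX,u^k[e_s]\rangle,\qquad\langle\mathcal HX,X\rangle=\langle U_k,\xi\rangle .
$$
The first identity yields $|U_k(s)|\lesssim\|X\|_{\bar x}/\sqrt{m_k(s)}$. Every $X_t$ has zero sum, so the second yields $\|X\|_{\bar x}^2\lesssim\|X\|_{\bar x}|\xi|_k$. This proves the remaining bounds.

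For $\xi=0$ we get $X=0$, and then $U=0$ by backward induction. The system is square, so it is uniquely solvable. ∎

The linear maps $X^k$ are computed once, before play.

> **Algorithm 1: `MF-OMF`.** Input: a local model. At each time $t$, every agent does the following.
> 1. If $t\ge1$, compute the shock $\xi_t=\mu_t-W_{t-1}(\mu_{t-1}\pi_{t-1})$. Accept it if $|\xi_t(s)|\le4\sqrt{m_t(s)\iota/N}$ for all $s$. Set $\hat\xi_t=\xi_t$ if it is accepted, and $\hat\xi_t=0$ otherwise.
> 2. Set $x_t=\bar x_t+\sum_{k=1}^tX^k_t[\hat\xi_k]$ and $\pi_t=\mathtt{Normalize}(x_t)$.
> 3. Draw an action from $\pi_t(\cdot|s_t^i)$.

We always have $|\hat\xi_k|_k\le4S\sqrt{\iota/N}$. Lemma 4 then gives $\|x-\bar x\|_{\bar x}\lesssim\sqrt{\iota/N}$. For $C_0$ large, along every history,
$$
\|x-\bar x\|\le\sqrt\tau,\qquad \tfrac12\bar x\le x\le\tfrac32\bar x. \tag{4}
$$
So the policy is well defined. Let $q_t(\cdot|s)=\sum_a\pi_t(a|s)P_t(\cdot|s,a)$, and define $\bar q_t$ from $\bar\pi$ in the same way. By (4),
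$$
q_t(s'|s)\le3\bar q_t(s'|s)\le3m_{t+1}(s')/m_t(s). \tag{5}
$$
The shocks can be written as
$$
\xi_k=\frac1N\sum_{j=1}^N\big(e_{s^j_k}-q_{k-1}(\cdot|s^j_{k-1})\big). \tag{6}
$$
Given $\mathcal F_{k-1}$, the summands are independent, and those of agents following Algorithm 1 are centered.

**Lemma 5.** *Let one agent use any feedback policy while the others follow Algorithm 1. With probability at least $1-N^{-2}$, all shocks are accepted and, for all $t$,*
$$\mu_t\pi_t\le x_t,\qquad\|x_t-\mu_t\pi_t\|_1\le ST\tau.$$

*Proof.* We have $Zx_0\ge\mu_0$. Suppose $Zx_t\ge\mu_t$, so that $x_t\ge\mu_t\pi_t$. If $\xi_{t+1}$ is accepted, then
$$Zx_{t+1}=W_tx_t+\tau\mathbf 1+\xi_{t+1}=\mu_{t+1}+W_t(x_t-\mu_t\pi_t)+\tau\mathbf 1\ge\mu_{t+1}.$$
The $\ell_1$ bound follows because $x_t$ and $\bar x_t$ have the same mass.

If all shocks up to time $t$ were accepted, then $W_t(\mu_t\pi_t)\le\frac32m_{t+1}$. Replace the deviator's next state by a compliant draw, which changes each coordinate of (6) by at most $1/N$. By Bernstein's inequality, with conditional probability at least $1-2e^{-\iota}$,
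$$|\xi_{t+1}(s)|\le\sqrt{3m_{t+1}(s)\iota/N}+(2\iota/3+1)/N\le4\sqrt{m_{t+1}(s)\iota/N}.$$
The last step uses $m_{t+1}(s)\ge\iota/N$. A union bound over $s$ and $t$ finishes the proof. ∎

### 3.3 Equilibrium analysis of the `MF-OMF` policy

Theorem 2 follows from Lemma 3 and the next proposition.

**Proposition 6.** *If the local model is accurate and $C_0$ is large enough, Algorithm 1 has $\mathtt{NashConv}\lesssim\tau$.*

*Proof.* Let agent $i$ use any feedback policy, possibly Algorithm 1, while the others follow Algorithm 1. Define the linearized cost and the slack by
$$
\tilde c_t=\bar c_t+\hat J_t(x_t-\bar x_t),\qquad y_t=\frac{\tau}{\bar x_t}\Big(2-\frac{x_t}{\bar x_t}\Big).
$$
By (4),
$$
y_t(s,a)\ge\frac{\tau}{2m_t(s)},\qquad x_ty_t\le\tau . \tag{7}
$$
Put $Y^i=\mathbb E\sum_ty_t(s^i_t,a^i_t)\ge0$.

**Step 1: a telescoping identity.** Let $v_t=\bar v_t+\sum_{k\le t}U^k_t[\hat\xi_k]$ and $v_{t+1}^-=\bar v_{t+1}+\sum_{k\le t}U^k_{t+1}[\hat\xi_k]$. Both are $\mathcal F_t$-measurable. By (3) and the definition of $\bar c$,
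$$\tilde c_t=y_t+Z^\top v_t-W_t^\top v^-_{t+1}.$$
Evaluating along the trajectory of agent $i$ and summing gives
$$
\mathbb E\sum_t\tilde c_t(s^i_t,a^i_t)=\bar v_0(s^i_0)+Y^i+\sum_{k=1}^{T-1}\mathbb E\,U^k_k[\hat\xi_k](s^i_k). \tag{8}
$$

**Step 2: the slack outweighs the agent's influence.** Lemma 4 gives $|U^k_k[\xi_k](s)|\lesssim1/\tau$ for every shock. By Lemma 5, replacing $\hat\xi_k$ by $\xi_k$ in (8) costs $\lesssim1/(\tau N^2)\le\tau$.

In (6), the terms with $j\ne i$ are conditionally centered and independent of $s^i_k$, so they contribute nothing. For the term $j=i$, Lemma 4, Cauchy–Schwarz and (5) give
$$
\big|\mathbb E\,U^k_k[\xi_k](s^i_k)\big|
\lesssim\frac1N\mathbb E\Big[\frac1{m_k(s^i_k)}+\sum_s\frac{q_{k-1}(s|s^i_{k-1})}{m_k(s)}\Big]
\lesssim\frac1N\mathbb E\Big[\frac1{m_k(s^i_k)}+\frac1{m_{k-1}(s^i_{k-1})}\Big].
$$
By (7), the sum over $k$ is $\lesssim Y^i/(N\tau)$. For $C_0$ large, the last sum in (8) is therefore at most $Y^i/2+\mathsf p^{O(1)}\tau$ in absolute value.

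**Step 3: the Jacobian error.** We claim that $\mathbb E\|D_t(x_t-\bar x_t)\|\lesssim\tau$. Fix $k\le t$. Since $(X^k-u^k)[\hat\xi_k]\in\mathcal K_0$, condition (M2) and Lemma 4 bound its contribution by $\lesssim\tau$. It remains to bound $\mathbb E\|D_tu^k_t[\xi_k]\|$.

Put $f(s')=D_tu^k_t[e_{s'}]$, so $\|f(s')\|\lesssim1$. Let $\sigma^2(s)$ be the total variance of $f$ under $\bar q_{k-1}(\cdot|s)$. In (6), agent $i$ contributes $\lesssim1/N$. By (5), the contribution of the others has conditional second moment at most $\frac3N\sum_s\mu_{k-1}(s)\sigma^2(s)$. By Lemma 5, (4) and (1), the expectation of this quantity is
$$\lesssim\frac1N\sum_s(ZL^{\bar\pi}_{k-1})(s)\,\sigma^2(s)+\frac\tau N .$$
When everyone uses $\bar\pi$, the first term is exactly the second moment of the $k$-th increment of the martingale $\mathbb E[D_tL^N_t|\mathcal F_k]$. It is thus $\lesssim\tau^2$ by (M3). Also $\tau/N\le\tau^2$, and the claim follows.

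**Step 4: true and linearized costs.** Write $J=J_t(\bar x^\circ_t)$. Then
$$
\begin{aligned}
c_t(L^N_t)-\tilde c_t={}&\big[c_t(L^N_t)-c_t(\bar x^\circ_t)-J(L^N_t-\bar x_t^\circ)\big]+\big[c_t(\bar x^\circ_t)-\bar c_t\big]\\
&+J(\mu_t\pi_t-x_t+\bar x_t-\bar x^\circ_t)-D_t(x_t-\bar x_t)+J(L^N_t-\mu_t\pi_t).
\end{aligned}
$$
Conditional independence of the actions gives $\mathbb E\|L^N_t-\mu_t\pi_t\|^2\lesssim1/N$. With (1), (4) and Lemma 5, this gives $\mathbb E\|L^N_t-\bar x^\circ_t\|^2\lesssim\tau$. The first four terms therefore have expected norm $\lesssim\tau$, by Assumption 3, (M1), Lemma 5 and Step 3 respectively.

Given $\mathcal F_t$ and $a^i_t$, the last term has conditional mean of norm $\lesssim1/N$. Hence
$$\big|\mathbb E\,(c_t(L^N_t)-\tilde c_t)(s^i_t,a^i_t)\big|\lesssim\tau.$$

**Step 5: conclusion.** The steps above show that the expected cost $-V^i$ satisfies
$$
\tfrac12Y^i-\mathsf p^{O(1)}\tau\ \le\ -V^i-\bar v_0(s^i_0)\ \le\ \tfrac32Y^i+\mathsf p^{O(1)}\tau .
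$$
By the left inequality, every deviation costs at least $\bar v_0(s_0^i)-\mathsf p^{O(1)}\tau$.

When nobody deviates, $\frac1N\sum_iY^i=\mathbb E\sum_t\langle\mu_t\pi_t,y_t\rangle$. On the event of Lemma 5, this sum is at most $SAT\tau$ by (7). It is always at most $2AT$, because $Zx_t\ge\tau/2$. So $\frac1N\sum_iY^i\lesssim\tau$, and averaging the right inequality over $i$ completes the proof. ∎

## 4 `MF-OMF-Learn`: Online RL for feedback Nash equilibria

Now $P$ and $R$ are unknown. The learner knows $\mathcal S,\mathcal A,T,\mathbf s_0$ and a bound $\mathsf p$ on the size. It chooses a profile for each episode and observes the resulting states, actions and rewards. Each episode uses fresh randomness.

**Theorem 7.** *There is an absolute constant $C$ such that, for any $\delta\in(0,1)$, Algorithm 2 satisfies, with probability at least $1-\delta$ and for all $M$,*
$$
\mathtt{NashRegret}(M)\le(\mathsf pN)^C\log\frac2\delta+\mathsf p^C\,\frac{M\log N}{N}.
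$$
*Its running time per episode is polynomial in $\mathsf p$, $N$ and $\log(2/\delta)$.*

Learning $R$ on the whole simplex would be too expensive, and the learner cannot even steer the population to most of it. Conditions (M2) and (M3) ask for much less. They involve only directions that the learner can control or that natural fluctuations reveal.

### 4.1 Exploration and removal of rarely reachable states

**Lemma 8.** *Let $\varepsilon=1/(4STN^3)$. In $(\mathsf pN)^{O(1)}\log(2/\delta)$ episodes, one can find, with probability at least $1-\delta/2$, sets $\mathcal S_t\subseteq\mathcal S$ and kernels $\hat P_t:\mathcal S_t\times\mathcal A\to\Delta(\mathcal S_{t+1})$ with two properties.*

1. *For each $s\in\mathcal S_t$, a known agent has a known local policy that reaches $s$ at time $t$ with probability at least $\varepsilon$.*
2. *Under any feedback profile, the laws of the joint state-action trajectory under $P$ and $\hat P$ are within $N^{-2}$ in total variation.*

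The proof is in Section 6.3. The *model game* has state sets $\mathcal S_t$, kernels $\hat P_t$ and the true rewards. Assumptions 1–3 pass to faces of the simplex, so Section 3 applies to it with $\mathcal S_t$ in place of $\mathcal S$. The notation of Section 3 now refers to the model game. Policies act uniformly wherever the model game leaves them undefined.

### 4.2 Estimations and regret analysis

To *sample $(t,s,a)$ at $x\in\mathcal K$*, let the agent from Lemma 8 try to reach $s$ at time $t$ and play $a$. All others use $\mathtt{Normalize}(x)$. If the attempt succeeds, record $L=L^N_t$ and the explorer's reward $r$. The use of a single explorer follows [1].

> **Algorithm 2: `MF-OMF-Learn`.**
> 1. Build the model game by Lemma 8.
> 2. Run (2) to obtain $(\bar x,\bar v)$. Take $g_t(x)(s,a)$ to be the average of $-r$ over samples of $(t,s,a)$ at $x$.
> 3. Let $B^0=0$. Let $B^1,\dots,B^d$ be a basis of $\mathcal K_0$, orthogonal for $\|\cdot\|_{\bar x}$, with $\|B^l\|_{\bar x}=\sqrt\tau/2$. Sample every $(t,s,a)$ at every $\bar x+B^l$.
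> 4. For each $t$, choose $\hat J_t$ to minimize over $J\in\mathcal J$, to within $\tau^2$, the sum over $l,s,a$ of the sample averages of $\big(r+[\bar c_t+J(L-\bar x^\circ_t)](s,a)\big)^2$. Coordinates of $L$ outside $\mathcal S_t\times\mathcal A$ are dropped.
> 5. Play Algorithm 1 in all later episodes.

In line 3, $|B^l/\bar x|\le1/2$, so $\bar x+B^l\in\mathcal K$.

*Proof of Theorem 7.* Work on the event of Lemma 8. Each average in lines 2 and 4 is given $(\mathsf pN)^{O(1)}\log(2/\delta)$ attempts. The objective in line 4 is a quadratic in $J$ whose coefficients are averages of bounded variables, and $\mathcal J$ is bounded. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, the averages in line 2 and this objective are within $\tau^2$ of their expectations, uniformly over $\mathcal J$. We show that the local model is then accurate.

During sampling the other agents are independent of the explorer. By Lemma 8, a recorded $L$ can be coupled with the empirical distribution $\hat L$ of the model game under $\mathtt{Normalize}(x)$ so that, outside an event of probability $N^{-2}$,
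$$
L\text{ is supported on }\mathcal S_t\times\mathcal A\quad\text{and}\quad\|L-\hat L\|_1\le2/N. \tag{9}
$$
By (1) and independence,
$$
\|\mathbb E\hat L-x_t\|\lesssim\tau,\qquad\mathbb E\|\hat L-\mathbb E\hat L\|^4\lesssim N^{-2}. \tag{10}
$$
Assumptions 1 and 3 now give $\|g_t(x)-c_t(x^\circ_t)\|\lesssim\tau$. Lemma 3 yields (M1).

Up to a constant independent of $J$, the expected objective in line 4 is
$$
\mathcal Q(J)=\sum_{l,s,a}\mathbb E\Big(\big[c_t(L)-\bar c_t-J(L-\bar x^\circ_t)\big](s,a)\Big)^2 .
$$
Since $\|B^l\|\le\sqrt\tau$, Assumption 3, (M1), (9) and (10) give $\mathcal Q(J_t(\bar x^\circ_t))\lesssim\tau^2$. Hence $\mathcal Q(\hat J_t)\lesssim\tau^2$ as well. Subtracting the two residuals and using (9), we find for each $l$ that
$$
\mathbb E\|D_t(\hat L-\bar x_t^\circ)\|^2\lesssim\tau^2\qquad\text{under }\mathtt{Normalize}(\bar x+B^l).
$$
The variance part of this bound at $l=0$ is (M3). The mean part, with (1) and (10), gives $\|D_tB^l_t\|\lesssim\tau$. Condition (M2) follows by linearity.

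Proposition 6 gives $\mathtt{NashConv}\lesssim\tau$ in the model game. By Lemma 8, passing to the true game changes every payoff, including those of deviations, by at most $2TR_{\max}N^{-2}$. Finally, lines 1–4 take $(\mathsf pN)^{O(1)}\log(2/\delta)$ episodes, each with regret at most $2TR_{\max}$. ∎

## 5 Optimality of the mean-field gaps

Here the game is given explicitly. A profile is represented by a randomized circuit that samples an agent's action from its index and the state history. Consider three classes of games with $A=2$, each with an exponent $\nu$:

- **(i)** affine monotone rewards, with $\nu=1/2$;
- **(ii)** affine strongly monotone rewards, with $\nu=1$;
- **(iii)** piecewise affine, Lipschitz, strongly monotone rewards, with $\nu=1/2$.

**Theorem 9.** *Fix one of these classes and constants $C,\epsilon>0$. Either of the following implies $\mathsf{BPP}=\mathsf{PSPACE}$.*

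1. *An algorithm, running in time polynomial in the input length, $\mathsf p$ and $N$, outputs with probability at least $2/3$ a profile with $\mathtt{NashConv}\le\mathsf p^CN^{-\nu-\epsilon}$.*
2. *An online learner, running in time polynomial in those quantities and $M$, has with probability at least $2/3$*
$$\mathtt{NashRegret}(M)\le(\mathsf pN)^CM^{1-\epsilon}+\mathsf p^CMN^{-\nu-\epsilon}.$$

*If profiles as in item 1 merely exist with circuits of polynomial size, then $\mathsf{MA}=\mathsf{PSPACE}$.*

### 5.1 Path games and coins made of fluctuations

**Definition 5.1.** A *path game* has layers of nodes $\mathcal N_0=\{o\},\mathcal N_1,\dots,\mathcal N_H$. Each node of $\mathcal N_{h-1}$ has two edges into $\mathcal N_h$, labeled $\pm1$. These edges form the set $\mathcal E_h$. Each node of $\mathcal N_H$ is accepting or rejecting.

A player starts at $o$. Before move $h$, a fair coin $z_h\in\{\pm1\}$ is revealed, independent of the past. The player then chooses a label $b_h$. Certain indices $h<H$ are *reading moves*, each with an address $j(h)\le h$. The player wins if the path ends at an accepting node and $b_h=z_{j(h)}$ at every reading move.

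The *value* is the largest winning probability. The *size* $G$ is $H$ plus the number of edges.

**Lemma 10.** *A quantified Boolean formula can be converted in polynomial time into a path game whose value is $1$ if the formula is true and at most $1/4$ otherwise.*

The proof is in Section 6.4. By adding dummy moves, we may assume that $G$ exceeds any given constant.

**Proposition 11.** *For each of the three classes there is a constant $C_1$ with the following property. Given a path game and an odd square $n\ge G^{C_1}$, one can construct, in time polynomial in $G$ and $n$:*

- *a game in the class with $\mathsf p\le G^{C_1}$ and $n\le N\le Gn$;*
- *a polynomial-time rule that plays the path game by simulating one episode of any given profile.*

*If the path game has value $1$ and the profile has $\mathtt{NashConv}\le G^{-C_1}N^{-\nu}$, the rule wins with probability at least $2/3$.*

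*Proof of Theorem 9.* Apply Lemma 10 and Proposition 11. Choose $n$ polynomial in $G$ so that $\mathsf p^CN^{-\epsilon}\le G^{-C_1}/20$. Accept the formula if the simulated play wins. A false formula is accepted with probability at most $1/4$, whatever the profile.

Under item 1, a true formula is accepted with probability at least $4/9$. Under item 2, take $M$ polynomial and large enough that the regret bound is at most $MG^{-C_1}N^{-\nu}/10$. Use the profile of a uniformly random episode in a fresh simulation. By Markov's inequality, a true formula is accepted with probability at least $\frac23\cdot\frac9{10}\cdot\frac23=\frac25$. In both cases, repetition decides a PSPACE-complete problem with bounded error.

For the last claim, Merlin sends the circuit and Arthur runs the simulation. ∎

It remains to prove Proposition 11. In all three constructions, $T=H+2$ and move $h$ takes place at time $h$.

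**Coin groups.** For each $j\le H$, a group of $n$ agents starts in state $(j,0)$. On entering time $j$, each moves to $(j,+1)$ or $(j,-1)$ with equal probability and stays there. Their actions have no effect on these transitions. Let $\zeta_j$ be the sum of their signs divided by $\sqrt n$, and put $z_j=\operatorname{sign}\zeta_j$.

Then $z_j$ is a fair coin. It is visible from time $j$ onward and independent of all earlier states and actions. Each value of the sum has probability at most $n^{-1/2}$, so $\mathbb P(|\zeta_j|<\gamma)\le\gamma+n^{-1/2}$. With $\gamma=1/(24H)$ and $n\ge\gamma^{-2}$,
$$
\mathbb P\big(\min_j|\zeta_j|<\gamma\big)\le1/12. \tag{11}
$$

### 5.2 Affine rewards

*Proof of Proposition 11 for classes (i) and (ii).* Add $k$ *walkers*, so that $N=Hn+k$. They wait at $o$ until time $1$ and then follow the edges named by their actions. The rule follows a uniformly random walker.

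At a reading time $h$, let $\chi\in\mathbb R^{SA}$ equal $a$ on the walker pairs $(v,a)$. Let $\chi'$ equal $\sigma$ on the pairs $((j(h),\sigma),a)$. Both vanish elsewhere. Set
$$c_h(L)=-\chi\langle\chi',L\rangle+\chi'\langle\chi,L\rangle+\lambda L .$$
At all other times let $c_t(L)=\lambda L$. Finally, add a cost $w=\gamma\sqrt n/N$ at rejecting nodes at time $H+1$. The coupling is skew-symmetric, so Assumption 2 holds with this $\lambda$.

Apart from the term $\lambda L$, a walker's total cost is
$$
\frac{\sqrt n}N\sum_{h\text{ reading}}|\zeta_{j(h)}|\,\big(2\cdot\mathbf 1\{b_h\ne z_{j(h)}\}-1\big)+w\,\mathbf 1\{\text{rejected}\}.
$$
No policy affects the law of $\zeta$. The term $\lambda L$ adds between $0$ and $\lambda Tk/N$. If the value is $1$, a walker can deviate to a strategy that always wins. By (11), it gains at least $w(\mathbb P(\text{it loses})-1/12)-\lambda Tk/N$.

For class (i), take $\lambda=0$ and $k=n$. For class (ii), take $\lambda=1$ and $k=\lfloor\gamma\sqrt n/(12T)\rfloor$. In both cases $\lambda Tk/N\le w/12$, and so
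$$\mathtt{NashConv}\ge\frac{kw}N\Big(\mathbb P(\text{the rule loses})-\frac16\Big).$$
The factor $kw/N$ is at least $G^{-O(1)}N^{-1/2}$ in case (i) and $G^{-O(1)}N^{-1}$ in case (ii). ∎

**Remark 1.** Taking $\lambda=k=1$ shows that bounding the *largest* individual gain by $N^{-1/2-\epsilon}$ is PSPACE-hard even in class (ii). Theorem 2 therefore needs the averaging in `NashConv`. This matters only for rare initial states: by symmetry, the gain of agent $i$ under Algorithm 1 is at most $\mathtt{NashConv}/\mu_0(s^i_0)$.

### 5.3 Strongly monotone Lipschitz rewards

Under strong monotonicity, the previous construction has room for only about $\sqrt n$ walkers. To make the average gain of order $N^{-1/2}$, we give each edge its own group of agents. The flow on the edge is represented by an imbalance of order $\sqrt n$ in that group's actions.

*Proof of Proposition 11 for class (iii).* In this proof, $O(\cdot)$ hides absolute constants. Put
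$$\eta=G^{-8},\qquad\Lambda=2G^2/\eta,\qquad K=\Lambda/\eta,$$
and assume $n\ge(K/\eta)^2$. Let $\Pi$ be coordinatewise projection onto $[0,1]$, and let $\varrho(u)=\eta u+\Lambda(u-\Pi u)$.

**Step 1: a convex objective.** For edge weights $f$, write $f_h=(f_e)_{e\in\mathcal E_h}$. Define
$$
\psi_h(f_{h-1},f_h)=\frac12\sum_{v\in\mathcal N_{h-1}}\Big(\sum_{e\text{ out of }v}f_e-\sum_{e\text{ into }v}f_e-\mathbf 1\{v=o\}\Big)^2,\qquad\psi_{H+1}=0 .
$$
Its Hessian has norm at most $G$, and its partial derivatives on the unit cube are at most $G$ in absolute value.

An edge with label $b$ at a reading move $h$ has penalty $\ell_e=\Pi(-b\,\zeta_{j(h)})$. An edge into a rejecting node has $\ell_e=1$. All other penalties are zero. Put
$$\Psi(f)=\sum_h\psi_h(f_{h-1},f_h)+\sum_e\ell_ef_e .$$
This function is convex, is nonnegative on the cube, and vanishes at the indicator of a winning path.

**Step 2: the game.** Add a group of $n$ agents for each edge, so that $N=Gn$. The group of $e\in\mathcal E_h$ sits in state $(e,0)$ at every time except $h+1$. At time $h+1$, its member $i$ is in state $(e,\sigma^i)$. Here $\sigma^i=a^i_h$ with probability $3/4$ and $\sigma^i=-a^i_h$ otherwise. Define
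$$
\alpha_e=\frac1{K\sqrt n}\sum_{i\in e}a^i_h,\qquad\beta_e=\frac2{K\sqrt n}\sum_{i\in e}\sigma^i,\qquad
\omega_t=\big((\beta_e)_{e\in\mathcal E_{t-1}},(\alpha_e)_{e\in\mathcal E_t}\big),
$$
with $\mathcal E_0=\mathcal E_{H+1}=\emptyset$.

For $t\ge1$, we have $(\omega_t,\zeta_{j(t)})=\sqrt n\,B_tL^N_t$ for a matrix $B_t$, where the coordinate $\zeta$ is present only at reading times. The rows of $B_t$ have disjoint supports, and their nonzero entries are $\pm2G/K$, $\pm G/K$ or $\pm G$. Let $Q_t$ be the orthogonal projection onto $\ker B_t$. Set $c_0(L)=L$, and for $t\ge1$ set
$$
\Phi_t(\omega,\zeta)=\Big(\nabla\psi_t(\Pi\omega)+\big(0,(\ell_e)_{e\in\mathcal E_t}\big)+\varrho(\omega),\ \Lambda\zeta\Big),\qquad
c_t(L)=\frac1{\sqrt n}B_t^\top\Phi_t(\sqrt n\,B_tL)+Q_tL .
$$

To check monotonicity, let $d,d',d''$ be the norms of the increments of $\omega$, $\omega-\Pi\omega$ and $\zeta$ between two points. By convexity of $\psi_t$, the increments of $\Phi_t$ and $(\omega,\zeta)$ have inner product at least
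$$\eta d^2+\Lambda(d'^2+d''^2)-Gd(d'+d'')\ \ge\ \tfrac\eta2(d^2+d''^2).$$
So Assumption 2 holds with $\lambda=\eta/(2K^2)$. Also, $\Phi_t$ is $O(\Lambda)$-Lipschitz and $\|\Phi_t(0)\|=O(G)$. Hence $\mathsf p\le G^{O(1)}$, uniformly in $n$.

**Step 3: an approximate equilibrium is nearly stationary.** Fix a profile with $\mathtt{NashConv}\le\eta/(K\sqrt n)$, and an edge $e\in\mathcal E_h$. Let $\phi_e$ be the $\alpha_e$-component of $\Phi_h$, and let $\phi'_e$ be the $\beta_e$-component of $\Phi_{h+1}$, both evaluated along the episode. Put
$$
u_e=\mathbb E[\alpha_e|\mathcal F_h]=\mathbb E[\beta_e|\mathcal F_h],\qquad\Gamma_e=\mathbb E[\phi_e+\phi_e'|\mathcal F_h].
$$
Given $\mathcal F_h$, both $\alpha_e$ and $\beta_e$ have variance at most $4/K^2$.

Consider the deviation in which a member $i$ of group $e$ plays $-\operatorname{sign}\Gamma_e$ at time $h$ (either action if $\Gamma_e=0$) and randomizes uniformly at all other times. Its actions at those other times affect neither the states nor any $\omega_t$.

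First consider the cost $Q_tL$. For this group it is constant at time $h$. At any other time it equals a constant plus
$$\frac{a^i_t}{2N}\sum_{j:\,s^j_t=s^i_t}a^j_t .$$
This expression has a nonnegative sum over the group, and it has mean $1/(2N)$ for a uniform randomizer. On average over the group, the deviation thus loses at most $T/(2N)$ from these costs.

The rest of agent $i$'s cost is $\frac G{K\sqrt n}(a^i_h\phi_e+2\sigma^i\phi_e')$. Fixing $a^i_h$ changes $\mathbb E[\phi_e|\mathcal F_h]$ by $O(\Lambda/\sqrt n)$. The term $\phi_e'$ needs more care, because other agents see $\sigma^i$ and may react to it.

Let $g=\mathbb E[\phi_e'|\mathcal F_{h+1}]$. As a function of the state history, $g$ does not depend on agent $i$'s policy. Put
$$\theta_i(\sigma)=\mathbb E[g\,|\,\mathcal F_h,\sigma^i=\sigma]-\mathbb E[g|\mathcal F_h].$$
Given $\mathcal F_h$, the agents' next states are independent, and each $\sigma^i$ takes each value with probability at least $1/4$. Bessel's inequality therefore gives
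$$\sum_{i\in e}\max_\sigma\theta_i(\sigma)^2\le4\operatorname{Var}(\phi_e'|\mathcal F_h)=O(\Lambda^2).$$
The last bound holds because $|\phi_e'-\varrho(\beta_e)|\le G$. So the group average of $\max_\sigma|\theta_i(\sigma)|$ is $O(\Lambda/\sqrt n)$.

Since $\mathbb E[2\sigma^i|a_h^i=a]=a$, playing $a$ has conditional cost $\frac{G}{K\sqrt n}(a\Gamma_e+\text{error})$. The group average of the largest error is $O(\Lambda/\sqrt n)$. The group's mean action is $\bar a_e=Ku_e/\sqrt n$. Summing the gains of these deviations over all edge groups, we get
$$
\sum_e\mathbb E\big[\bar a_e\Gamma_e+|\Gamma_e|\big]\le K\sqrt n\,\mathtt{NashConv}+O\Big(\frac{G\Lambda+K}{\sqrt n}\Big)=O(\eta).
$$

If $|\bar a_e|\le1/2$, the integrand is at least $|\Gamma_e|/2$. Otherwise $|u_e|\ge1/(2\eta)$. Since $\Gamma_e=2\varrho(u_e)+O(\Lambda)$, it then has the sign of $\bar a_e$, and the same lower bound holds. Thus
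$$
\sum_e\mathbb E|\Gamma_e|=O(\eta). \tag{12}
$$

**Step 4: stationarity gives a small objective.** Suppose the path game has value $1$. Let $f^*$ be the indicator of the path chosen by a deterministic strategy that always wins, and let $f_e=\Pi u_e$. For $e\in\mathcal E_h$, both $f_e$ and $f^*_e$ are $\mathcal F_h$-measurable.

Replacing the $\alpha$'s and $\beta$'s by the corresponding $u$'s gives
$$\mathbb E\big|\phi_e+\phi'_e-\partial_e\Psi(f)-2\varrho(u_e)\big|=O(\Lambda/K)=O(\eta).$$
Moreover $(u_e-f_e)(f_e-f_e^*)\ge0$, so $\varrho(u_e)(f_e-f^*_e)\ge-\eta$. By convexity, $\Psi(f^*)=0$ and (12),
$$
\mathbb E\Psi(f)\le\sum_e\mathbb E\big[\partial_e\Psi(f)(f_e-f^*_e)\big]\le\sum_e\mathbb E|\Gamma_e|+O(G\eta)=O(G\eta).
$$
The observable weights $\tilde f_e=\Pi\alpha_e$ satisfy $\mathbb E|\tilde f_e-f_e|\le2/K$. Hence $\mathbb E\Psi(\tilde f)=O(G\eta)$ as well.

**Step 5: rounding.** The rule leaves each node along an edge drawn with probability proportional to $\tilde f$, or uniformly if both weights vanish. Move $h$ uses only the episode up to time $h$, so this is a legal strategy.

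Given the episode, let $p_e$ be the probability that the rule uses $e$. From one layer to the next, $\|p_h-\tilde f_h\|_1$ grows by at most the sum of the absolute residuals in $\psi_h$. Hence $\|p_h-\tilde f_h\|_1\le(2G\Psi(\tilde f))^{1/2}$ for all $h$.

Outside the event in (11), every losing path contains an edge with $\ell_e\ge\gamma$. Therefore
$$
\mathbb P(\text{the rule loses})\le\frac1{12}+\frac1\gamma\Big(\mathbb E\Psi(\tilde f)+H\big(2G\,\mathbb E\Psi(\tilde f)\big)^{1/2}\Big)=\frac1{12}+O(G^3\sqrt\eta).
$$
This is at most $1/3$ for large $G$. ∎

## 6 Additional technical proofs

### 6.1 Proof of Proposition 1

Let $\bar L_t=\mathbb EL^N_t$ under the local profile. The agents are independent, so
$$\mathbb E\|L^N_t-\bar L_t\|_1\le\sum_{s,a}\sqrt{\bar L_t(s,a)/N}\le\sqrt{SA/N}.$$
A feedback deviation leaves the other agents' trajectories unchanged, so it adds at most $2/N$ to this bound.

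Every payoff of the deviator is therefore within $\Delta_N/2$ of its payoff in the MDP with costs $c_t(\bar L_t)$. In that MDP, one local policy is optimal from every initial state, even among feedback policies. This proves the first claim. For a common policy $\pi$ we have $\bar L=L^\pi$, and averaging over agents proves the second. ∎

### 6.2 Proof of Lemma 3

On $\mathcal K$, the map $F(x)=(c_t(x^\circ_t))_t$ is $1/(2\mathsf p)$-strongly monotone and $\mathsf p^2$-Lipschitz. So $x\mapsto x-\alpha F(x)$ is a contraction with factor $\rho=(1-1/(4\mathsf p^6))^{1/2}$.

Step (2) applies the proximal map of a convex function to $x^k-\alpha g(x^k)$, and proximal maps are nonexpansive. Thus
$$\|x^{k+1}-x^k\|\le\rho\|x^k-x^{k-1}\|+\mathsf p^{O(1)}\tau .$$
After $\mathsf p^{O(1)}\log N$ steps, $\|x^{k+1}-x^k\|\lesssim\tau$.

Put $\bar x=x^{k+1}$. It is positive, so its optimality condition reads
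$$g_t(x^k)+(\bar x_t-x_t^k)/\alpha=\tau/\bar x_t+Z^\top\bar v_t-W_t^\top\bar v_{t+1}$$
for some multipliers $\bar v$ with $\bar v_T=0$. The right side is $\bar c_t$, and the left side differs from $c_t(\bar x^\circ_t)$ by $\lesssim\tau$. This is (M1).

Exact minimization is not needed. Let $x^{\rm u}\ge\tau/A$ be the element of $\mathcal K$ given by the uniform policy. Pairing the optimality condition of any step with $x^{\rm u}-x^{k+1}$ gives $\tau\sum x^{\rm u}/x^{k+1}\lesssim1$, so $1/x^{k+1}\lesssim\tau^{-2}$. It therefore suffices to find a feasible point within $(\tau/\mathsf p)^{O(1)}$ of each minimizer and to recover $\bar v$ by least squares. The ellipsoid method does this in $(\mathsf p\log N)^{O(1)}$ operations. ∎

### 6.3 Proof of Lemma 8

Let $\mathcal S_0$ be the set of occupied initial states. Suppose $\mathcal S_0,\dots,\mathcal S_t$ and their reaching policies have been found. Use these policies to estimate each $P_t(\cdot|s,a)$ with $s\in\mathcal S_t$ by a distribution $\tilde P_t(\cdot|s,a)$, to $\ell_1$ error $\varepsilon/T$. By Hoeffding's inequality, the stated number of episodes suffices for all layers.

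For each $s'$, consider the event that an agent stays in $\mathcal S_0,\dots,\mathcal S_t$ and then moves to $s'$. Under any policy, its probabilities under $P$ and $\tilde P$ differ by at most $\varepsilon$. Maximize its probability under $\tilde P$ over agents and local policies by dynamic programming. Put $s'$ in $\mathcal S_{t+1}$ if the maximum is at least $2\varepsilon$. This gives property 1.

For an omitted state, the true probability of the event is at most $3\varepsilon$. This also holds under feedback policies, since a local policy maximizes it. So each agent leaves the retained sets with probability at most $3ST\varepsilon$. In particular, these sets are nonempty.

Define $\hat P_t$ by moving the mass that $\tilde P_t$ puts outside $\mathcal S_{t+1}$ to a fixed element of $\mathcal S_{t+1}$. Couple the two games step by step, with the same actions while their histories agree. They separate only if a draw from $P$ differs from the coupled draw from $\tilde P$, or if an agent leaves the retained sets. This has probability at most $N\varepsilon+3NST\varepsilon\le N^{-2}$. ∎

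### 6.4 Proof of Lemma 10

We run the protocol of [15] with polynomials of degree two, and let the player supply the verifier's old coins through reading moves.

**Arithmetization.** Take the formula in prenex conjunctive normal form, with distinct variables in each clause. Repeat clauses until their number is a power of two. Append innermost universal variables $y$ that select a clause. The quantifier-free part is then represented on Boolean inputs by the multilinear polynomial
$$\varphi(x,y)=\sum_C\mathrm{eq}_C(y)\,\mathrm{sat}_C(x),$$
where $\mathrm{eq}_C$ indicates that $y$ selects $C$, and $\mathrm{sat}_C$ indicates that $x$ satisfies $C$. Rename all variables $x_1,\dots,x_m$. The polynomial $\varphi$ is a signed sum of polynomially many products of factors $x_j$ and $1-x_j$.

Writing $f|_0,f|_1$ for the substitutions $x_j=0,1$, define
$$\forall_jf=f|_0\,f|_1,\qquad\exists_jf=1-(1-f|_0)(1-f|_1),\qquad\mathsf L_jf=(1-x_j)f|_0+x_jf|_1 .$$
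Starting from $\varphi$, for $j=m,\dots,1$, apply the quantifier of $x_j$ and then $\mathsf L_1,\dots,\mathsf L_{j-1}$. This gives polynomials $f_{\bar k}=\varphi,f_{\bar k-1},\dots,f_0$ with $\bar k\le m^2$. Each has degree at most two in each variable, and $f_0$ is the truth value. Work over a field $\mathbb F$ of size $2^d\in[8\bar k,16\bar k)$.

**The protocol.** At the start of round $k$, the verifier holds a claim $f_{k-1}(\rho)=v$, where $\rho$ assigns field elements to the free variables. The first claim is $f_0=1$. Suppose the operator taking $f_k$ to $f_{k-1}$ acts on $x_j$.

The prover sends a polynomial $g$ of degree at most two, claimed to be $f_k(\rho)$ with $x_j$ left free. Depending on the operator, the verifier checks that $v$ equals
$$g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad\text{or}\qquad(1-\rho_j)g(0)+\rho_jg(1).$$
It then draws a fresh uniform $\rho_j$ and sets $v=g(\rho_j)$. After the last round it checks $v=\varphi(\rho)$.

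For a true formula, the honest prover always passes. If a claim is false, the prover must send a wrong polynomial to pass the check. That polynomial agrees with the right one at no more than two points. So a false formula is accepted with probability at most $2\bar k/|\mathbb F|\le1/4$.

**The path game.** Each message is written in $3d$ ordinary moves. The next $d$ coins form the fresh field element. Whenever the verifier needs some $\rho_j$, we insert $d$ reading moves addressed to the coins that define its current value. These addresses are known in advance.

A node stores $v$, $g$, the element being read, a sum and a product accumulator for evaluating $\varphi$, and a flag for failed checks. This takes $O(d)$ bits, so each layer has polynomially many nodes. We end with one dummy move, and accept if no check failed.

For a true formula, honest messages and truthful readings always win. Conversely, the ordinary moves of any strategy define a prover whose messages precede the relevant coins. A winning play has truthful readings, so it is an accepting run of the protocol. For a false formula the value is therefore at most $1/4$. ∎

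## References

[1] A. Hu and J. Zhang. MF-OML: Online mean-field reinforcement learning with occupation measures for large population games. *Applied Mathematics & Optimization* 92, 2025. arXiv:2405.00282.

[2] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics* 2, 2007.

[3] M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Communications in Information and Systems* 6, 2006.

[4] B. Yardim, S. Cayci and N. He. A variational inequality approach to independent learning in static mean-field games. arXiv:2502.00915.

[5] B. Yardim and N. He. Exploiting approximate symmetry for efficient multi-agent reinforcement learning. arXiv:2408.15173.

[6] U. Aydın, T. Başar and N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079.

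[7] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games.* Princeton University Press, 2019.

[8] E. Bayraktar and A. Cohen. Analysis of a finite state many player game using its master equation. *SIAM Journal on Control and Optimization* 56, 2018.

[9] A. Cecchin and G. Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. *Stochastic Processes and their Applications* 129, 2019.

[10] S. Ahuja, W. Ren and T.-W. Yang. Asymptotic analysis of mean field games with small common noise. *Asymptotic Analysis* 106, 2018.

[11] T. Boppart, P. Krusell and K. Mitman. Exploiting MIT shocks in heterogeneous-agent economies: the impulse response as a numerical derivative. *Journal of Economic Dynamics and Control* 89, 2018.

[12] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

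[13] B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

[14] A. Shamir. IP = PSPACE. *Journal of the ACM* 39, 1992.

[15] A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM* 39, 1992.

[16] A. Condon. Space-bounded probabilistic game automata. *Journal of the ACM* 38, 1991.

[17] C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14, 2001.

[18] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *Journal of Economic Theory* 79, 1998.

[19] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92, 2000.

[20] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.
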